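# A Sharp Dimension-Free Bound on the Cost of Estimation Privacy for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much accuracy must be given up when a random vector $Y$ is released so that no function of an unobserved secret $X$ loses more than a fraction $\varepsilon\in(0,1)$ of its variance. For Gaussian $Y$ with covariance $\Sigma$ and *arbitrary* $X$, we bound the minimum mean-squared error (MMSE) by a water-filling expression in $\Sigma$, $\varepsilon$ and the mutual information $I(X;Y)$. The bound is at most $\|\Sigma\|I(X;Y)/(2\varepsilon)$ in every dimension $n$. Jointly Gaussian secrets attain it whenever the mutual information lies outside at most $n$ bounded intervals. For i.i.d. Gaussian data it gives the exact asymptotic worst-case error per observation at every information rate. The bound extends to data that are more log-concave than the Gaussian. For $n$ independent fair bits, $\varepsilon\le1/2$ and $J\ge2\varepsilon$, the worst-case error over secrets with $I(X;Y)\le J$ is instead of order $\min\{n,\sqrt{nJ/\varepsilon}\}$.

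## I. Introduction and Preliminaries

Alice holds a data vector $Y\in\mathbb R^n$ which Bob would like to estimate. The data are correlated with a secret $X$. For instance, $Y$ may be a long medical recording and $X$ a condition that has not been diagnosed. Alice knows $P_{XY}$ but does not see $X$. She passes $Y$ through a *privacy filter* $P_{Z|Y}$ and shows Bob the output $Z$. She wants $Z$ to give a good estimate of $Y$ and a poor estimate of every function of $X$.

Asoodeh, Alajaji and Linder [1] formalized the second requirement as *$\varepsilon$-strong estimation privacy*. They showed that it is equivalent to $\rho_m^2(X;Z)\le\varepsilon$, where $\rho_m$ is maximal correlation. They also showed that an erasure filter achieves normalized error $1-\varepsilon/\rho_m^2(X;Y)$ for $\varepsilon\le\rho_m^2(X;Y)$, and they compared arbitrary secrets with Gaussian ones for scalar Gaussian $Y$ under additive noise. The sequel [2] regards the continuous problem as seemingly intractable in general and also restricts the filter to additive Gaussian noise.

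For finite alphabets, Wang et al. [15] gave spectral bounds and convex programs for related tradeoffs, and Rassouli and Gündüz [12] reduced the case $\varepsilon=0$ to a linear program. In fair regression, exact independence leads to barycenter problems, both when $X$ is observed [5], [10] and when it is unobserved and binary [6].

These results do not say how much privacy can cost when a long vector carries a small secret. If $X$ is a single bit computed from $Y$, then $\rho_m(X;Y)=1$, and the erasure bound gives up a fraction $1-\varepsilon$ of the entire variance. Linear filters with Gaussian noise can be almost as wasteful (Example 2).

In this paper, we allow all filters and measure the size of the secret by $I(X;Y)$. For Gaussian $Y$, Theorem 1 bounds the error by a water-filling formula, which jointly Gaussian secrets attain outside at most $n$ bounded intervals of values of $I(X;Y)$. In particular, any $k$-bit secret in standard Gaussian data can be protected at total squared error $O(k/\varepsilon)$, whatever the dimension. For i.i.d. Gaussian observations we obtain a single-letter expression for the worst case over all secrets of a given information rate, including those that depend on the whole block.

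When leakage is measured by mutual information, the entropy power inequality gives such a Gaussian comparison for scalar $Y$. That argument does not apply here, because small mutual information does not imply small maximal correlation.

Our filter releases small Gaussian pieces of $Y$, choosing each according to what has already been released. This is a discrete form of Eldan's stochastic localization [8], viewed as a channel as in [7]. Its privacy analysis follows the *conservation of variance* argument of Chen and Eldan [4]. The sharp bound comes from two further ingredients: a step that permanently discards part of the data, and a potential that balances the discarded variance against the remaining mutual information.

Section II states the problem and defines the formula. Section III treats Gaussian data. Section IV treats data satisfying a transportation inequality and determines the order of the worst case for fair bits.

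Logarithms are natural. The secret takes values in any standard Borel space. We write $\mathsf{mmse}(Y|Z)=\mathbb E\|Y-\mathbb E[Y|Z]\|^2$ and $\mathsf{var}(Y)=\operatorname{tr}\operatorname{Cov}(Y)$. For matrices, $\|\cdot\|$ is the operator norm, $\preceq$ the semidefinite order and $A^+$ the pseudoinverse. Scalar functions act on symmetric matrices through their eigenvalues.

## II. Cost of the Strong Estimation Privacy Guarantee

Throughout, $0<\varepsilon<1$.

**Definition 1** ([1]). We write $Z\in\Gamma_\varepsilon$ if $X-Y-Z$ is a Markov chain and
$$\mathsf{mmse}(f(X)|Z)\ge(1-\varepsilon)\,\mathsf{var}(f(X))$$
for every real function $f$ with $\mathsf{var}(f(X))<\infty$.

The cost of privacy and its normalized form, the estimation noise to signal ratio of [1], are
$$\mathsf M_\varepsilon(X;Y):=\inf_{Z\in\Gamma_\varepsilon}\mathsf{mmse}(Y|Z),\qquad \mathsf{sENSR}_\varepsilon(X;Y):=\frac{\mathsf M_\varepsilon(X;Y)}{\mathsf{var}(Y)}.$$

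*Example 1.* Let $Y\sim N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_n>0$, and use coordinates in which $\Sigma$ is diagonal. Fix $p_i\in[0,1-\varepsilon)$. For each $i$ with $p_i>0$, set $r_i=\varepsilon/(1-p_i)$ and
$$X_i=\sqrt{r_i/\sigma_i}\,Y_i+\sqrt{1-r_i}\,N_i,$$
with independent standard Gaussian noises $N_i$. Let $X$ consist of these $X_i$.

Since $\mathbb E[X_i|Z]=\sqrt{r_i/\sigma_i}\,\mathbb E[Y_i|Z]$, every $Z\in\Gamma_\varepsilon$ satisfies $\mathsf{mmse}(Y_i|Z)\ge\sigma_i(1-\varepsilon/r_i)=\sigma_ip_i$. Thus
$$\mathsf M_\varepsilon(X;Y)\ge\sum_i\sigma_ip_i,\qquad 2I(X;Y)=\sum_{i:\,p_i>0}\ell(p_i),\tag{1}$$
where
$$\ell(p):=-\log\Big(1-\frac{\varepsilon}{1-p}\Big),\qquad 0\le p<1-\varepsilon .$$

An unused coordinate needs no information, although $\ell(0)>0$. We therefore replace the initial part of $\ell$ by its tangent through the origin. Let $p_*$ minimize $\ell(p)/p$, put $s=\ell(p_*)/p_*$, and define
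$$c(p):=\begin{cases}sp,&0\le p\le p_*,\\ \ell(p),&p_*\le p<1-\varepsilon.\end{cases}$$
When the privacy level varies, we write $\varepsilon=1-e^{-\tau}$ and use the notation $\ell_\tau$, $c_\tau$. Primes denote derivatives in $p$.

**Lemma 1.** *The minimizer $p_*$ exists, is unique, and is less than $1/2$. The function $c$ is convex and strictly increasing, and $4\varepsilon p\le c(p)\le\ell(p)$. The map $(\tau,p)\mapsto c_\tau(p)$ is $C^1$ on $\{\tau>0,\ 0\le p<e^{-\tau}\}$, and*
$$\partial_\tau c_\tau(p)\le p\,c_\tau'(p)+\frac1{1-p}.\tag{2}$$

*Proof.* We have $\ell'=\varepsilon/[(1-p)(1-p-\varepsilon)]$ and $\ell''>0$. Hence $p\ell'-\ell$ increases strictly from $-\tau$ to $+\infty$. Its unique zero is $p_*$, which is smooth in $\tau$ by the implicit function theorem.

From $\log(1+x)<x$ for $x>0$ we get $\ell<(1-p)\ell'$, so $p_*<1/2$. The line $sp$ is tangent to $\ell$ at $p_*$, so $c$ is convex, strictly increasing and at most $\ell$. The lower bound follows from $\ell(p)\ge\varepsilon/(1-p)\ge4\varepsilon p$.

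Differentiating $\ell_\tau(p)=\log\frac{1-p}{e^{-\tau}-p}$ gives
$$\partial_\tau\ell_\tau=p\ell_\tau'+\frac1{1-p},$$
which is (2) for $p\ge p_*$. Since $p_*$ is a critical point of $\ell(p)/p$,
$$\frac{ds}{d\tau}=\frac{\partial_\tau\ell_\tau(p_*)}{p_*}=s+\frac1{p_*(1-p_*)}.$$
The first derivatives of the two pieces of $c$ therefore agree at $p_*$. For $p\le p_*$, (2) reduces to $p(1-p)\le p_*(1-p_*)$, which holds because $p_*<1/2$. ∎

**Definition 2.** For $0\le J<\infty$, let
$$\mathsf D_\varepsilon(\Sigma,J):=\max\Big\{\sum_{i=1}^n\sigma_ip_i:\ p_i\in[0,1-\varepsilon),\ \sum_{i=1}^nc(p_i)\le2J\Big\}.\tag{3}$$

*Remark 1.* For $J>0$ this convex program is strictly feasible and its information constraint is active. Lagrange duality gives
$$\mathsf D_\varepsilon(\Sigma,J)=\min_{\kappa>0}\Big\{2\kappa J+\sum_i\max_p\,[\sigma_ip-\kappa c(p)]\Big\}.\tag{4}$$
For an optimal $\kappa$, the maximizers in (3) have a water-filling form:

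- $p_i=0$ if $\sigma_i<\kappa s$;
- $p_i\in[0,p_*]$ if $\sigma_i=\kappa s$;
- $p_i=1-\frac\varepsilon2-\sqrt{\frac{\varepsilon^2}4+\frac{\kappa\varepsilon}{\sigma_i}}>p_*$ if $\sigma_i>\kappa s$.

## III. Characterization of the Worst-Case $\mathsf M_\varepsilon(X;Y)$ for Gaussian $Y$

The following is our main result.

**Theorem 1.** *Let $Y\sim N(0,\Sigma)$ in $\mathbb R^n$ with $\Sigma\succ0$, and let $0\le J<\infty$.*

*(i) Every secret $X$ with $I(X;Y)\le J$ satisfies*
$$\mathsf M_\varepsilon(X;Y)\le\mathsf D_\varepsilon(\Sigma,J)\le\frac{\sigma_1J}{2\varepsilon}.$$

*(ii) For $J$ outside a union of at most $n$ intervals, each of length $\ell(p_*)/2$, some $X$ jointly Gaussian with $Y$ has $I(X;Y)\le J$ and $\mathsf M_\varepsilon(X;Y)=\mathsf D_\varepsilon(\Sigma,J)$.*

*(iii) For every $J$, some $X$ jointly Gaussian with $Y$ has $I(X;Y)\le J$ and $\mathsf M_\varepsilon(X;Y)\ge\mathsf D_\varepsilon(\Sigma,J)-\sigma_1/2$.*

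*Proof.* If $J=0$, then $X$ is independent of $Y$ and we take $Z=Y$. Assume $J>0$. The first inequality in (i) is proved in Appendix A, using Lemmas 2 and 3 below. The second follows from $c(p)\ge4\varepsilon p$.

Suppose a maximizer in (3) has two coordinates in $(0,p_*)$. By Remark 1 their eigenvalues are equal. We can vary them with their sum fixed until one reaches $0$ or $p_*$, changing neither the objective nor the constraint. So some maximizer has at most one coordinate in $(0,p_*)$.

If it has none, then (1) and (i) give equality. If it has one, say $p_j$, we replace $p_j$ by $0$ and apply (1). The loss is less than $\sigma_1/2$, which proves (iii).

In the latter case $\kappa=\sigma_j/s$. This determines all $p_i$ with $\sigma_i\ne\sigma_j$. If $\sigma_j$ has multiplicity $m$, between $0$ and $m-1$ of its other coordinates equal $p_*$ and the rest vanish. Hence $J$ lies in one of $m$ intervals of length $c(p_*)/2$ determined by $\sigma_j$. The multiplicities sum to $n$, which proves (ii). ∎

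*Remark 2.* The constant $1/2$ in (i) cannot be lowered. Example 1 with $n=\sigma_1=1$, $\varepsilon<1/2$ and $p_1=1/2$ has $\mathsf M_\varepsilon\ge1/2$, while $I(X;Y)=-\frac12\log(1-2\varepsilon)\sim\varepsilon$ as $\varepsilon\to0$.

**Corollary 1.** *Theorem 1(i) also holds if $Y$ has the law of $\Psi(G)$, where $G\sim N(0,\Sigma)$ and $\Psi$ is 1-Lipschitz. In particular, it holds if $Y$ has density $\exp(-\frac12y^{\mathsf T}\Sigma^{-1}y-v(y))$ with $v$ convex.*

*Proof.* Alice draws $G$ from its conditional law given $\Psi(G)=Y$. Then $I(X;G)=I(X;Y)$, and a filter applied to $G$ is a filter for $Y$. Moreover,
$$\mathsf{mmse}(Y|Z)\le\mathbb E\|\Psi(G)-\Psi(\mathbb E[G|Z])\|^2\le\mathsf{mmse}(G|Z).$$
Caffarelli's contraction theorem ([3]; see also [9, Section 1]) states that every probability density of the given form is a 1-Lipschitz image of $N(0,\Sigma)$. ∎

The next example shows that, for small fixed $\varepsilon$, erasure and additive Gaussian noise can be worse than Theorem 1 by a factor of order $n$.

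*Example 2.* Let $Y\sim N(0,\mathrm{Id}_n)$, $q=(\|Y\|^2-n)/\sqrt{2n}$ and $X=\operatorname{sign}q$. Theorem 1 gives $\mathsf M_\varepsilon\le(\log2)/(2\varepsilon)$. An erasure filter in $\Gamma_\varepsilon$ has error at least $(1-\varepsilon)n$.

Now let $Z\in\Gamma_\varepsilon$ be jointly Gaussian with $Y$, and put $K=\operatorname{Cov}(\mathbb E[Y|Z])$. By rotation invariance, the degree-two Hermite component of $X$ is $(\mathbb E|q|)\,q$. Hölder's inequality gives $(\mathbb E|q|)^2\ge1/\mathbb Eq^4\ge1/15$. Components of different degrees remain orthogonal after conditioning on $Z$, so
$$\varepsilon\ge\frac{\mathsf{var}(\mathbb E[q|Z])}{15}=\frac{\operatorname{tr}K^2}{15n}\ge\frac{(\operatorname{tr}K)^2}{15n^2}.$$
Thus $\mathsf{mmse}(Y|Z)=n-\operatorname{tr}K\ge(1-\sqrt{15\varepsilon})\,n$.

### A. Gaussian Splitting as Privacy Filter

Let $Y\sim N(0,A)$, where $A$ may be singular. Given $0\preceq S\preceq B\preceq A$, consider independent centered Gaussian vectors $U,V,W$ with covariances $S$, $B-S$, $A-B$. Alice *splits* $Y$ by drawing $(U,V,W)$ from their conditional law given $U+V+W=Y$, using fresh randomness. She releases $U$, keeps $V$ for later steps, and discards $W$.

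Her choice of $S$ and $B$ will depend on the secret only through the matrix
$$\Phi:=\operatorname{Cov}(\xi),\qquad \xi:=A^+\mathbb E[Y|X].$$
For $0\preceq E\preceq A$, put
$$L(E):=-\log\det(\mathrm{Id}-E^{1/2}\Phi E^{1/2})=-\log\det(\mathrm{Id}-\Phi^{1/2}E\Phi^{1/2}).$$

**Lemma 2.** *If $I(X;Y)<\infty$, then $\|A^{1/2}\Phi A^{1/2}\|<1$ and*
$$2I(X;V|U)\le2I(X;Y)-\big[L(A)-L(B)+\operatorname{tr}(S\Phi)\big].\tag{5}$$
*If also $S\preceq\beta A$ with $0\le\beta\le1$, then*
$$\rho_m^2(X;U)\le\|S^{1/2}\Phi S^{1/2}\|+\beta^2.\tag{6}$$

*Proof.* Let $Q$ be a sum of some of $U,V,W$, with covariance $E$. Then $\mathbb E[Q|Y]=EA^+Y$, so $\mathbb E[Q|X]=E\xi$ and $\operatorname{Cov}(Q,\xi)=E\Phi$.

Let stars denote a jointly Gaussian vector with the same mean and covariance as $(U,V,W,\xi)$. The regression of $Q^*$ on $\xi^*$ has residual covariance $E-E\Phi E\succeq0$. Hence $\|E^{1/2}\Phi E^{1/2}\|\le1$ and
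$$2I(Q^*;\xi^*)=L(E),$$
where both sides are infinite if the norm equals one. Also, $Q-EA^+Y$ is uncorrelated with both $Y$ and $\xi$. Therefore $\xi^*-Y^*-(U^*,V^*,W^*)$ is a Markov chain.

We use a standard consequence of the maximum-entropy property of Gaussians. If $N$ is Gaussian and $T$ is any square-integrable vector, then $I(N;T)\ge I(N^*;T^*)$. First, this gives $L(A)\le2I(X;Y)<\infty$, which proves the norm bound. Second,
$$2I(X;U)\ge L(S)\ge\operatorname{tr}(S\Phi).$$
Third, since $W$ is independent of $(U,V)$,
$$2I(X;W|U,V)\ge2I(W;\xi,U+V)\ge2I(W^*;\xi^*,U^*+V^*)=L(A)-L(B).$$
Now (5) follows from
$$I(X;Y)=I(X;U)+I(X;V|U)+I(X;W|U,V).$$

For (6), let $f(X)$ have mean zero and variance one. Choose linear coordinates on the range of $A$ in which $A$ is the identity and $S$ is diagonal, with entries $s_i\le\beta$. Let $t_\alpha$ be the coefficients of $\mathbb E[f(X)|Y]$ in the orthonormal Hermite basis, so that $\sum t_\alpha^2\le1$. By Mehler's formula,
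$$\mathsf{var}(\mathbb E[f(X)|U])=\sum_{|\alpha|\ge1}t_\alpha^2\prod_is_i^{\alpha_i}.$$
The terms with $|\alpha|\ge2$ sum to at most $\beta^2$. Those with $|\alpha|=1$ give the variance of the linear regression of $f(X)$ on $U$. This equals $\|\mathbb E[f(X)S^{1/2}\xi]\|^2$, which is at most $\|S^{1/2}\Phi S^{1/2}\|$ by Cauchy–Schwarz. ∎

We next define the potential. It is a smoothed form of the sum in (4), with $\tau$ serving as the privacy budget not yet spent. For $\kappa,\eta>0$, let
$$g_\tau(a):=\max_{0\le p<e^{-\tau}}\{ap-\kappa c_\tau(p)-\eta p^2\},\qquad F(\tau,A):=\operatorname{tr}g_\tau(A).$$
The following lemma is a statement about matrices alone. It provides a good split for every $\Phi$.

**Lemma 3.** *Fix $n$, $\sigma_1$, $\kappa$, $\eta$ and $0<\tau_0<T$. There exist $\delta>0$ and $h_0\in(0,\delta]$ with the following property. Let $0<h\le h_0$, $\tau\in[\tau_0+h,T]$ and $0\preceq A\preceq\sigma_1\mathrm{Id}$, and let $\Phi\succeq0$ satisfy $\|A^{1/2}\Phi A^{1/2}\|<1$. Then there are matrices $B,R$, Borel in $(A,\Phi)$, such that*
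$$0\preceq\delta R\preceq B\preceq A,\qquad\|R^{1/2}\Phi R^{1/2}\|\le1,\tag{7}$$
*and*
$$\operatorname{tr}(A-B)+F(\tau-h,B-hR)-\kappa\big[L(A)-L(B)+h\operatorname{tr}(R\Phi)\big]\le F(\tau,A)+(n+1)\eta h.\tag{8}$$

*Proof. Step 1: a scalar inequality.* The objective defining $g_\tau(a)$ is strictly concave in $p$. It tends to $-\infty$ as $p\uparrow e^{-\tau}$, locally uniformly in $(\tau,a)\in(0,\infty)\times\mathbb R$. Its maximizer $\pi=\pi(\tau,a)$ is therefore unique and continuous. By the envelope theorem, $g$ is $C^1$, with
$$\partial_ag=\pi,\qquad d(\tau,a):=-\partial_\tau g=\kappa\,(\partial_\tau c_\tau)(\pi).$$
Consequently $F$ is $C^1$, with $\nabla_AF=\pi(\tau,A)$ and $\partial_\tau F=-\operatorname{tr}d(\tau,A)$.

If $\pi=0$, then $d=0$. If $\pi>0$, then $a=\kappa c_\tau'(\pi)+2\eta\pi>0$, and (2) gives
$$d\le\pi a+\frac\kappa{1-\pi}.\tag{9}$$
On $[\tau_0,T]\times[0,\sigma_1]$ define the continuous functions
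$$r:=\frac{a(1-\pi)}{\kappa+a(1-\pi)},\qquad\gamma_\delta:=\min\Big\{\frac{\pi a}\delta,\ \frac{\pi a+\kappa r}{r+\delta}\Big\}.$$
As $\delta\downarrow0$, $\gamma_\delta$ is nondecreasing. Its limit is $0$ where $\pi=0$, and is the right side of (9) where $\pi>0$. So $(d-\gamma_\delta)_+$ decreases pointwise to zero. By Dini's theorem we can fix $\delta>0$ such that
$$\gamma_\delta\ge d-\eta\quad\text{on }[\tau_0,T]\times[0,\sigma_1].\tag{10}$$

*Step 2: what to discard.* Let $B$ minimize
$$\psi(B):=\operatorname{tr}(A-B)+F(\tau,B)+\kappa L(B)$$
over $0\preceq B\preceq A$. Writing $B=A^{1/2}KA^{1/2}$ with $0\preceq K\preceq\mathrm{Id}$ makes this a continuous minimization over a fixed compact set. Hence a Borel choice of minimizer exists.

Put $M=B^{1/2}\Phi B^{1/2}$. For a unit vector $e$ and $0\le t\le1$, the matrix $B-tB^{1/2}ee^{\mathsf T}B^{1/2}$ is feasible. The derivative of $\psi$ along this path at $t=0$ is nonnegative, that is,
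$$e^{\mathsf T}\big[B-B\pi(\tau,B)-\kappa M(\mathrm{Id}-M)^{-1}\big]e\ge0.$$
Since $e$ is arbitrary,
$$(\mathrm{Id}-M)^{-1}\preceq\mathrm{Id}+\kappa^{-1}B(\mathrm{Id}-\pi(\tau,B)).$$
Inversion reverses the semidefinite order, so
$$M\preceq r(\tau,B).\tag{11}$$

*Step 3: what to release.* Set
$$C=(M+\delta\,\mathrm{Id})^{-1},\qquad R=B^{1/2}CB^{1/2}.$$
Then $\delta R\preceq B$. The matrix $R\Phi$ has the same eigenvalues as $CM=\mathrm{Id}-\delta C$, and these lie in $[0,1]$. This proves (7) and shows that $\operatorname{tr}(R\Phi)=n-\delta\operatorname{tr}C$.

Work in an orthonormal eigenbasis of $B$, with eigenvalues $b_i$, and write $\pi_i=\pi(\tau,b_i)$ and $r_i=r(\tau,b_i)$. By (11) and $M\succeq0$,
$$\frac1{r_i+\delta}\le C_{ii}\le\frac1\delta.$$
The values of the affine function $x\mapsto\kappa+(\pi_ib_i-\kappa\delta)x$ at these two endpoints are the two terms defining $\gamma_\delta(\tau,b_i)$. Using (10), we obtain
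$$\operatorname{tr}(\pi(\tau,B)R)+\kappa\operatorname{tr}(R\Phi)=\sum_i\big[\kappa+(\pi_ib_i-\kappa\delta)C_{ii}\big]\ge\operatorname{tr}d(\tau,B)-n\eta.\tag{12}$$

*Step 4: conclusion.* The derivatives of $F$ are uniformly continuous on $[\tau_0,T]\times\{0\preceq B\preceq\sigma_1\mathrm{Id}\}$, and $\|R\|\le\sigma_1/\delta$. Hence there is $h_0\in(0,\delta]$, independent of $\tau$, $A$ and $\Phi$, such that for $h\le h_0$,
$$F(\tau-h,B-hR)\le F(\tau,B)+h\operatorname{tr}d(\tau,B)-h\operatorname{tr}(\pi(\tau,B)R)+\eta h.$$
By (12), the right side is at most $F(\tau,B)+\kappa h\operatorname{tr}(R\Phi)+(n+1)\eta h$. Combining this with $\psi(B)\le\psi(A)$ gives (8). ∎

### B. The Worst-Case $\mathsf{sENSR}_\varepsilon$ with $k$ i.i.d. Observations

Let $Y^k$ consist of $k$ independent $N(0,\Sigma)$ vectors. Both the secret and the filter may depend on the whole block. Define
$$\mathsf S_k(J):=\sup\{\mathsf{sENSR}_\varepsilon(X;Y^k):\ I(X;Y^k)\le kJ\}.$$

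**Corollary 2.** *For all $k\ge1$ and $0\le J<\infty$,*
$$\frac{\mathsf D_\varepsilon(\Sigma,J)}{\operatorname{tr}\Sigma}-\frac1{2k}\le\mathsf S_k(J)\le\frac{\mathsf D_\varepsilon(\Sigma,J)}{\operatorname{tr}\Sigma}.$$
*If the observations are scalar and $1-e^{-2J}\ge2\varepsilon$, then for every $k$,*
$$\mathsf S_k(J)=1-\frac{\varepsilon}{1-e^{-2J}},$$
*and i.i.d. jointly Gaussian pairs attain the supremum.*

*Proof.* Averaging a feasible point of (3) over the $k$ copies and using the convexity of $c$ gives $\mathsf D_\varepsilon(\mathrm{Id}_k\otimes\Sigma,kJ)=k\,\mathsf D_\varepsilon(\Sigma,J)$. The first claim follows from parts (i) and (iii) of Theorem 1.

For the second claim, $p=1-\varepsilon/(1-e^{-2J})$ satisfies $p\ge1/2>p_*$. Hence $c(p)=\ell(p)=2J$, and the upper bound equals $p$. Example 1 with all $p_i=p$ attains it. ∎

## IV. Non-Gaussian $Y$, Optimal Transport as Privacy Filter

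An observed secret can be removed by transporting all its conditional laws to a common law, as in [5], [10]. We show that for an unobserved secret it suffices to remove $\lceil1/\varepsilon\rceil$ simulated copies. Below, $W_2$ is the quadratic Wasserstein distance and $D$ is relative entropy.

**Proposition 1.** *Suppose $W_2^2(Q,P_Y)\le\varphi(D(Q\|P_Y))$ for all $Q$, where $\varphi$ is concave and nondecreasing. For every $X$ with $I(X;Y)<\infty$ there is $Z\in\Gamma_\varepsilon$, with the same law as $Y$, such that*
$$\mathbb E\|Y-Z\|^2\le\varphi\big(\lceil1/\varepsilon\rceil\,I(X;Y)\big).$$

*Proof.* Let $N=\lceil1/\varepsilon\rceil$. Given $Y$, Alice draws $\tilde X=(\tilde X_1,\dots,\tilde X_N)$ i.i.d. from $P_{X|Y}$. Conditional independence gives $I(\tilde X;Y)\le NI(X;Y)$.

She then draws $Z$ given $(Y,\tilde X)$ according to an optimal coupling of $P_{Y|\tilde X}$ with $P_Y$. Such couplings can be chosen measurably [14, Corollary 5.22]. The output $Z$ has law $P_Y$ and is independent of $\tilde X$. The error bound follows from Jensen's inequality.

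To check privacy, let $f(X)$ have mean zero and finite variance. Put $t(Y)=\mathbb E[f(X)|Y]$ and $\bar f=\frac1N\sum_jf(\tilde X_j)$. Since $\mathbb E[\bar f|Z]=0$, we have $\mathbb E[f(X)|Z]=\mathbb E[t(Y)-\bar f\,|Z]$. Therefore
$$\mathsf{var}(\mathbb E[f(X)|Z])\le\mathbb E(t(Y)-\bar f)^2=\frac{\mathsf{mmse}(f(X)|Y)}N\le\varepsilon\,\mathsf{var}(f(X)).\qquad∎$$

Thus Talagrand's inequality $W_2^2\le2\sigma D$ (see [13]) already implies $\mathsf M_\varepsilon(X;Y)\le2\sigma\lceil1/\varepsilon\rceil I(X;Y)$. For binary data no dimension-free bound holds, but Proposition 1 still gives the correct order.

**Theorem 2.** *If $Y$ has $n$ independent coordinates in $[-1,1]$ and $I(X;Y)\le J<\infty$, then*
$$\mathsf M_\varepsilon(X;Y)\le\min\{n,\,4\sqrt{nJ/\varepsilon}\}.$$
*If $Y$ is uniform on $\{-1,1\}^n$, $\varepsilon\le1/2$ and $J\ge2\varepsilon$, then some $X$ with $I(X;Y)\le J$ has*
$$\mathsf M_\varepsilon(X;Y)\ge\tfrac1{112}\min\{n,\sqrt{nJ/\varepsilon}\}.$$

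*Proof.* Marton's inequality [11] states that any $Q$ can be coupled with a product measure $P$ on $n$ coordinates at expected Hamming distance at most $\sqrt{nD(Q\|P)/2}$. So Proposition 1 applies with $\varphi(t)=4\sqrt{nt/2}$. The upper bound follows from $\lceil1/\varepsilon\rceil\le2/\varepsilon$ and $\mathsf{var}(Y)\le n$.

For the lower bound, let $k=\min\{n,\lfloor J/(2\varepsilon)\rfloor\}$. Let $b$ be the largest odd integer not exceeding $n/k$, so that $b\ge n/(3k)$. Take $k$ disjoint blocks of $b$ coordinates, with sums $S_j$ and majorities $m_j=\operatorname{sign}S_j$. Set $X_j=m_jN_j$, where the $N_j$ are independent random signs of mean $\sqrt{2\varepsilon}$. Bounding relative entropy by $\chi^2$-divergence in each block gives $I(X;Y)\le2\varepsilon k\le J$.

Let $Z\in\Gamma_\varepsilon$, and let $Y'$ be a conditionally independent copy of $Y$ given $Z$. Privacy of $X_j$ gives
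$$\mathbb E[m_jm_j']=\mathbb E\big(\mathbb E[m_j|Z]\big)^2\le\tfrac12.$$
So the event $\Omega_j=\{m_j\ne m_j'\}$ has probability at least $1/4$. On this event the two copies of block $j$ differ in at least $(|S_j|+|S_j'|)/2$ places.

Each value of $S_j$ is odd and has probability at most $b^{-1/2}$, so $\Pr(|S_j|\le t)\le2t/\sqrt b$. The contribution of block $j$ to $\mathsf{mmse}(Y|Z)=\frac12\mathbb E\|Y-Y'\|^2$ is therefore at least
$$2\,\mathbb E\big[|S_j|1_{\Omega_j}\big]\ge2\int_0^\infty\Big(\frac14-\frac{2t}{\sqrt b}\Big)_+dt=\frac{\sqrt b}{32}.$$
The total is at least $k\sqrt b/32\ge\sqrt{nk}/56$, and $k\ge\min\{n,J/(4\varepsilon)\}$. ∎

## Appendix A: Proof of Theorem 1(i)

Let $T=-\log(1-\varepsilon)$, so that $c=c_T$, and fix $\kappa,\eta>0$. Choose $p\in(0,1)$ with $\sigma_1(1-p)\le\eta$. Then choose $\tau_0\in(0,T)$ so small that $p<e^{-\tau_0}$ and $\kappa\ell_{\tau_0}(p)\le\eta$. Using this $p$ in the definition of $g_{\tau_0}$ gives
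$$F(\tau_0,A)\ge\operatorname{tr}A-3n\eta\qquad(0\preceq A\preceq\sigma_1\mathrm{Id}).\tag{13}$$
Take $\delta$ and $h_0$ from Lemma 3. Let $h=(T-\tau_0)/m$, where the integer $m$ is so large that $h\le h_0$, $h+h^2/\delta^2<1$ and
$$(1-h-h^2/\delta^2)^m\ge1-\varepsilon.\tag{14}$$
This is possible because the left side tends to $e^{-(T-\tau_0)}>1-\varepsilon$.

*The filter.* Let $H_k=(U_1,\dots,U_k)$ denote the output of the first $k$ steps. Alice maintains a vector $V_k$ whose conditional law given $H_k$ is $N(0,A_k)$, where $A_k\preceq\Sigma$ is a function of $H_k$. Initially $V_0=Y$, $A_0=\Sigma$ and $H_0$ is empty.

For $k=0,\dots,m-1$, she computes
$$\Phi_k=A_k^+\operatorname{Cov}\big(\mathbb E[V_k|X,H_k]\,\big|\,H_k\big)A_k^+ .$$
This is a Borel function of $H_k$, so she does not need to observe $X$. She obtains $B_k,R_k$ from Lemma 3 applied to $(T-kh,A_k,\Phi_k)$. She then splits
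$$V_k=U_{k+1}+V_{k+1}+W_{k+1}$$
with conditional covariances $hR_k$, $A_{k+1}:=B_k-hR_k$ and $A_k-B_k$.

The three pieces are independent given $H_k$, so $V_{k+1}$ has law $N(0,A_{k+1})$ given $H_{k+1}$. By induction, (5) shows that $I(X;V_k|H_k)\le I(X;Y)<\infty$. Hence Lemmas 2 and 3 apply conditionally on almost every history. The output is $Z=H_m$. It is generated from $Y$ and independent randomness, so $X-Y-Z$ is a Markov chain.

*Privacy.* By (7), $hR_k\preceq(h/\delta)A_k$. By (6) and (7), the squared maximal correlation of $X$ and $U_{k+1}$ given $H_k$ is at most $h+h^2/\delta^2$. Thus, for every $f$ of finite variance,
$$\mathsf{mmse}(f(X)|H_{k+1})\ge(1-h-h^2/\delta^2)\,\mathsf{mmse}(f(X)|H_k).$$
Iterating and using (14) shows that $Z\in\Gamma_\varepsilon$.

*Error.* We have
$$Y-\sum_{k=1}^mU_k=\sum_{k=1}^mW_k+V_m.$$
Each $W_k$ has mean zero given $(H_k,V_k)$. All later pieces are generated from $(H_k,V_k)$ and fresh randomness. The terms on the right are therefore orthogonal, and
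$$\mathsf{mmse}(Y|Z)\le\sum_{k=0}^{m-1}\mathbb E\operatorname{tr}(A_k-B_k)+\mathbb E\operatorname{tr}A_m.\tag{15}$$

Define
$$\mathcal P_k:=\sum_{j<k}\mathbb E\operatorname{tr}(A_j-B_j)+\mathbb EF(T-kh,A_k)+2\kappa I(X;V_k|H_k).$$
Condition on $H_k$, add $\kappa$ times (5) with $S=hR_k$ to (8), and take expectations. The bracketed terms cancel, leaving
$$\mathcal P_{k+1}\le\mathcal P_k+(n+1)\eta h.$$
Together with (13) and (15), this yields
$$\mathsf M_\varepsilon(X;Y)\le\mathcal P_m+3n\eta\le F(T,\Sigma)+2\kappa J+\big[(n+1)T+3n\big]\eta.$$
Since $g_T(a)\le\max_p[ap-\kappa c(p)]$, letting $\eta\downarrow0$ gives
$$\mathsf M_\varepsilon(X;Y)\le2\kappa J+\sum_i\max_p\,[\sigma_ip-\kappa c(p)].$$
Minimizing over $\kappa$ and using (4) completes the proof. ∎
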